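\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\IF}{I_{\mathrm F}}

\begin{document}

\title{On Strong Functional Representations with Minimal Shared Randomness under R\'enyi Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A functional representation writes $Y=g(X,Z)$ with a seed $Z$ independent of $X$. The strong functional representation lemma makes the communication cost $H(Y|Z)$ small, while minimum entropy couplings make the seed small. We determine how well one representation can do both when the output alphabet is finite. Suppose that the least R\'enyi entropy of order $\beta\in(0,\infty)$ of a seed is at most $H$, and allow the seed to exceed this least value by $s\ge1$ bits plus a rounding constant. We prove that the worst-case increase in $H(Y|Z)$ is $\log\log(2+\min\{H,|1-\beta|^{-1}\}/s)$, up to an absolute additive constant. The two costs can therefore always be minimized together, within constants depending only on $\beta$, if and only if $\beta\ne1$. We then consider a uniform seed of any prescribed size, with countable outputs, a randomizing encoder and a deterministic decoder. For every order $\alpha\in(0,\infty]$, we give a formula for the least R\'enyi entropy of the transmitted index that is accurate to $3+\log^+(1/\alpha)$ bits. For finite memoryless pairs it yields a single-letter trade-off between the two resources. The constructions use optimal random assignments in place of Poisson processes.
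\end{abstract}

\section{Introduction}
Simulating a channel consumes two resources: the message sent to the decoder, and the randomness shared in advance. The Strong Functional Representation Lemma (SFRL)~\cite{sfrl}, which builds on~\cite{harsha}, controls the first. It provides $Z$, independent of $X$, such that $Y=g(X,Z)$ and $H(Y|Z)\le I+\log(I+1)+4$, where $I=I(X;Y)$. When $Z$ is unrestricted, the least value of $H(Y|Z)$ is now known to lie within $\log e$ bits of the functional information~\cite{ringtoss,fhal,li26}. The exponential cost of Campbell~\cite{campbell} has also been characterized within a constant~\cite{fhal}, following~\cite{hal}. The codes in these works share a Poisson process or an infinite sequence of samples.

The second resource has a separate literature. Minimizing the entropy of $Z$ is the minimum entropy coupling problem~\cite{cgv,shkel}, which Li~\cite{limec} solved within a constant at each R\'enyi order. Those couplings are not designed to make $H(Y|Z)$ small. The two resources have been studied together for long memoryless blocks and ordinary rates, with vanishing error~\cite{winter,bennett,cuff} and exactly~\cite{yutan,yu26}. Such rate regions do not say whether both costs can be within a bounded number of bits of their minima.

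Wei and Kountouris~\cite{wk} recently proposed a R\'enyi SFRL for rate-distortion-perception (RDP) coding. They suggested that there is a phase transition at order one, above which the shared randomness is compressed into a finite alphabet governed by Sibson's information. Their argument concerns the maximizer of a relaxed entropy problem, and their seed remains a Poisson process. It leaves open how small the shared randomness of an efficient representation can be, and how this depends on the order.

Our first result settles the worst-case form of this question for finite output alphabets, when communication is measured by $H(Y|Z)$ and the seed by R\'enyi entropy (Theorem~\ref{thm:main}). Order one is indeed exceptional. At every other order in $(0,\infty)$, a single representation is within constants of both optima. At order one this is impossible, and the price is an iterated logarithm, which we determine up to an additive constant. Our second result treats a uniform seed with $N$ values and an encoder that may randomize (Theorem~\ref{thm:uniform}). It gives the least R\'enyi entropy of the index within a constant, for every $N$ and every order, including the orders $\alpha\le1/2$ excluded in~\cite{wk}. Finally, we compute the resulting rates for finite memoryless pairs (Theorem~\ref{thm:rate}).

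We match the values of the seed to pieces of the region under the channel law, by a minimum-cost assignment with random costs. Perfect matchings in random graphs were used by Brody et al.~\cite{brody} to turn private coins into public ones, with a logarithmic loss. Working with the region under the channel law follows~\cite{sfrl,ringtoss}, and dyadic splitting of a seed follows~\cite{ky,limec}. The analysis uses the exact solution of the random assignment problem~\cite{lw,nps}.

Section~\ref{sec:pre} collects definitions and tools. Section~\ref{sec:min} treats seeds of nearly minimal entropy, and Section~\ref{sec:uni} treats uniform seeds. Complete proofs are in the appendices.

\section{Preliminaries}
\label{sec:pre}
\subsection{Notation}
Logarithms are binary, $[n]=\{1,\dots,n\}$, $u^+=\max\{u,0\}$ and $\log^+u=(\log u)^+$. The source $X$ takes values in a standard Borel space. The output $Y$ takes values in a countable set $\mathcal Y$, and $W(y|x)=\Pp(Y=y|X=x)$. We discard null sets of inputs without comment. For nonnegative sequences with the same finite sum, $v\prec w$ means that for each $m$ the $m$ largest entries of $v$ sum to at most the $m$ largest entries of $w$.

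We use two elementary bounds. Since geometric laws maximize entropy for a given mean, an integer-valued $B$ satisfies
\begin{equation}
H(B)\le\log\big(2e(1+\E|B|)\big). \label{eq:geo}
\end{equation}
If $C$ is discrete and $\kappa\ge0$, Jensen's inequality gives, as in~\cite{fhal},
\begin{equation}
\E\sum_c\kappa(V,c)\le1\quad\Longrightarrow\quad H(C|V)\le\E\log\frac1{\kappa(V,C)}. \label{eq:weights}
\end{equation}

\subsection{R\'enyi information quantities}
\begin{definition}[R\'enyi entropies]
For $\alpha\in(0,1)\cup(1,\infty)$, let $\|p\|_\alpha=(\sum_kp_k^\alpha)^{1/\alpha}$. The R\'enyi entropy and Arimoto's conditional entropy are
\[
H_\alpha(p)=\frac{\alpha}{1-\alpha}\log\|p\|_\alpha,\qquad
H_\alpha(K|Z)=\frac{\alpha}{1-\alpha}\log\E\|P_{K|Z}(\cdot|Z)\|_\alpha .
\]
At $\alpha=1$ they are the Shannon entropies. At $\alpha=\infty$ the prefactor is $-1$ and the norm is the maximum.
\end{definition}
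The entropy $H_\alpha$ is nonincreasing in $\alpha$, and $H_\alpha(K|Z)\le H_\alpha(K)$. If $q\prec p$, then $H_\alpha(q)\ge H_\alpha(p)$.

\begin{definition}[Sibson's information~\cite{sibson}]
For $\beta\in(0,1)\cup(1,\infty)$,
\[
I_\beta(X;Y)=\frac{\beta}{\beta-1}\log\sum_y\big(\E\,W(y|X)^\beta\big)^{1/\beta},
\]
and $I_1(X;Y)=I(X;Y)$. This quantity is additive over independent pairs.
\end{definition}

\subsection{Functional representations and functional information}
A \emph{functional representation} is a discrete seed $Z$, independent of $X$, together with a measurable $g$ such that $(X,g(X,Z))$ has law $P_{XY}$. We then write $Y=g(X,Z)$.

Give $\mathcal Y\times[0,1)$ the product of counting and Lebesgue measure. The set $A_x=\{(y,u):u<W(y|x)\}$ has measure one. Given $X$, let $\Omega=(Y,U)$ be uniform on $A_X$. The marginal density of $\Omega$ is $w(y,u)=\Pp(W(y|X)>u)$.

\begin{definition}[Functional information~\cite{sfrl,ringtoss}]
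$\IF=\E\log(1/w(\Omega))=I(X;\Omega)$.
\end{definition}
Every representation has $H(Y|Z)\ge\IF$, and an unrestricted seed attains $H(Y|Z)\le\IF+\log e$~\cite[Theorems~4 and~5]{fhal}. By~\cite[Proposition~3]{fhal},
\begin{equation}
I(X;Y)\le\IF\le I(X;Y)+\log(I(X;Y)+1)+1. \label{eq:IF}
\end{equation}

\subsection{Random assignments}
\begin{lemma}
\label{lem:assign}
Let $(T_{zc})$ be an $m\times n$ array of independent exponential variables of mean one, where $1\le m\le n$. Let $\pi:[m]\to[n]$ be the almost surely unique injection minimizing $\sum_zT_{z\pi(z)}$. Fix a row $z$ and put $T=T_{z\pi(z)}$.
\begin{enumerate}
\item[(a)] The range of $\pi$ is a uniform $m$-subset of $[n]$, the variable $T$ is independent of $\pi(z)$, and $n\E T\le\zeta(2)<2$.
\item[(b)] If $m=n$ and $0\le\theta<1$, then $\E e^{\theta nT}\le(1-\theta)^{-2}$.
\item[(c)] Let $m=n$. Given $\pi(z)$, $T$ and the other rows, the remaining entries of row $z$ are independent, and each is smaller than $T$ with probability at most $T$.
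\end{enumerate}
\end{lemma}
Here $\zeta(2)=\sum_kk^{-2}$. The lemma is derived from~\cite{lw,nps} in Appendix~\ref{app:assign}.

\section{Strong Functional Representations with a Minimal Seed}
\label{sec:min}
\subsection{Problem formulation}
In this section $\mathcal Y$ is finite. Let $H^*_\beta$ be the infimum of $H_\beta(Z)$ over all functional representations. Let $\gamma_\beta$ be the R\'enyi entropy of order $\beta$ of the law $(2^{-k})_{k\ge1}$, which is the rounding constant of~\cite{limec}. We have $\gamma_1=2$, and $\gamma_\beta<3$ for $\beta\ge1/2$. We ask how small $H(Y|Z)$ can be under the constraint
\begin{equation}
H_\beta(Z)\le H^*_\beta+\gamma_\beta+s. \label{eq:budget}
\end{equation}

\begin{theorem}[The price of a minimal seed]
\label{thm:main}
Let $\beta\in(0,\infty)$, $H>0$ and $s\ge1$. With the convention $0^{-1}=\infty$, put
\[
\Lambda=\min\{H,|1-\beta|^{-1}\},\qquad\Gamma=\log\log(2+\Lambda/s).
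\]
\begin{enumerate}
\item[(a)] Every pair $(X,Y)$ with finite $\mathcal Y$ and $H^*_\beta\le H$ has a functional representation that satisfies~\eqref{eq:budget} and
\[
H(Y|Z)\le\IF+\Gamma+15 .
\]
\item[(b)] There is a pair on finite alphabets, with $H^*_\beta\le H$, for which every functional representation satisfying~\eqref{eq:budget} has
\[
H(Y|Z)\ge\IF+\Gamma-8 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
For fixed $\beta\ne1$, the quantity $\Gamma$ is bounded in $H$. One representation is then within constants of both optima, for every source and every finite output alphabet. For $\beta=1$, the worst-case price is $\log\log H+O(1)$ as $H\to\infty$, whether the seed is given one extra bit or $\sqrt H$ extra bits. The price stays bounded exactly when $H/s$ does.
\end{remark}

\subsection{Construction via successive assignments}
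A seed is \emph{dyadic} if its \emph{level} $J=\log(1/P_Z(Z))$ is always an integer. Put
\[
a_j(x)=\sum_y2^{-j}\lfloor2^jW(y|x)\rfloor,\qquad j\ge0.
\]
Call a dyadic seed \emph{admissible} if $\Pp(J\le j)\le a_j(x)$ for all $j$ and almost all $x$. Every dyadic seed of a functional representation is admissible. Indeed, the atoms of level at most $j$ that $g(x,\cdot)$ sends to $y$ have total mass at most $W(y|x)$, and this mass is a multiple of $2^{-j}$. The main step towards Theorem~\ref{thm:main}(a) is a quantitative converse to this observation.

\begin{proposition}
\label{prop:dyadic}
Let $\mathcal Y$ be finite. Every admissible dyadic seed $Z$ is the seed of a functional representation with
\[
H(Y|Z)\le\IF+\log(1+H(J))+12 .
\]
\end{proposition}
\begin{proof}[Sketch of Proof]
Level by level, we assign the atoms of the seed to unused dyadic cells of $A_x$ of the same mass. The cells fill $A_x$, so the simulation is exact. The random cost of the chosen cell is of the order of the reciprocal of the available area. The decoder does not know that area, because it depends on $x$. However, a point is unlikely to stay unassigned for long while the available area is small. The time for which the chosen cell has waited thus gives a lower bound on the area. Only the scale of this waiting time must be described, and this costs about $\log H(J)$ bits. The full proof is in Appendix~\ref{app:dyadic}.
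\end{proof}

\section{R\'enyi Bounds for a Uniform Seed}
\label{sec:uni}
An \emph{$N$-seed code} has a seed $Z$ uniform on $[N]$ and independent of $X$. The encoder draws a countably valued index $K$ from a kernel $P_{K|XZ}$. The decoder outputs a deterministic function $Y=\psi(K,Z)$, and $(X,Y)$ must have law $P_{XY}$. Since the encoder may randomize, such codes exist for every $N$.

A \emph{layer} is a pair $c=(y,i)\in\mathcal Y\times[N]$. Define
\begin{equation}
e_c(x)=\min\{1,(NW(y|x)-i+1)^+\},\qquad
w_c=\E\,e_c(X)=N\int_{(i-1)/N}^{i/N}w(y,u)\,du. \label{eq:layers}
\end{equation}
Then $\sum_ce_c(x)=\sum_cw_c=N$. List the layers with $w_c>0$ in nonincreasing order of $w_c$. Cut the list into consecutive \emph{blocks} of $N$ layers, the last of which may be shorter. Set
\[
p_b=\frac1N\sum_{c\text{ in block }b}w_c,\qquad F=\frac1N\sum_cw_c\log\frac1{w_c}.
\]
The probability vector $p$ depends only on $P_{XY}$ and $N$.

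\begin{theorem}[R\'enyi SFRL with $N$ seed values]
\label{thm:uniform}
Let $\mathcal Y$ be countable, $N\ge1$ and $\alpha\in(0,\infty]$.
\begin{enumerate}
\item[(a)] Every $N$-seed code satisfies $P_K\prec p$, and hence $H_\alpha(K)\ge H_\alpha(p)$. It also satisfies $H_\alpha(K|Z)\ge H_\alpha(p)-2$.
\item[(b)] Some $N$-seed code, which may depend on $\alpha$, satisfies
\[
H_\alpha(K|Z)\le H_\alpha(K)\le H_\alpha(p)+3+\log^+(1/\alpha).
\]
\item[(c)] The infimum of $H(K|Z)$ over $N$-seed codes lies between $F$ and $F+\log(e\,\zeta(2))$.
\end{enumerate}
If every $NW(y|x)$ is an integer, the upper bounds are met by deterministic encoders, and $F=\IF$.
\end{theorem}
\begin{proof}[Sketch of Proof]
\textit{Achievability:} The encoder draws $N$ layers with inclusion probabilities $e_c(x)$, and matches them to the seed values at minimum random cost. It sends the block of the layer matched to $Z$, and the rank of that layer's cost within the block. Lemma~\ref{lem:assign} gives this rank an exponential tail.

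\textit{Converse:} An output that appears in $n$ of the $N$ codebooks can be produced with probability at most $n/N$, whatever the input. The full proof is in Appendix~\ref{app:uniform}.
\end{proof}

\begin{remark}
The term $\log(1/\alpha)$ is necessary, by a variant of an example in~\cite{li26}. Let $X$ be a uniform $N$-subset of $[MN]$, and let $Y$ be uniform on $X$. Then $p$ is uniform on $[M]$. Given $Z=z$, any $m$ indices have total probability at most $\Pp(\min X\le m)$, so $H_\alpha(K|Z)\ge H_\alpha(\min X)$. As $N\to\infty$, the law of $\min X$ tends to the geometric law of mean $M$. For $\alpha<1$, that law has entropy $\log M+\log(1/\alpha)/(1-\alpha)+o(1)$ as $M\to\infty$.
\end{remark}

\subsection{Link to Campbell's cost and to RDP coding}
Let $t>0$ and $\alpha=1/(1+t)$. If $K$ is sent by a prefix code that may depend on $Z$, the least Campbell cost $t^{-1}\log\E\,2^{t\cdot\mathrm{length}}$ lies between $H_\alpha(K|Z)$ and $H_\alpha(K|Z)+1$~\cite{campbell}. Its infimum over $N$-seed codes therefore lies between $H_\alpha(p)-2$ and $H_\alpha(p)+4+\log(1+t)$. At order one, a finite seed adds one explicit term to the classical SFRL.

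\begin{corollary}
\label{cor:shannon}
Let $\mathcal Y$ be countable, $I=I(X;Y)$ and $\Pi_N=\E\log^+\frac1{NW(Y|X)}$. Over $N$-seed codes,
\[
I+\Pi_N\le\inf H(K|Z)\le I+\Pi_N+\log(I+1)+4 .
\]
\end{corollary}
\begin{proof}
The layer $C=(Y,\lfloor NU\rfloor+1)$ has conditional law $e_c(x)/N$. Thus $F=I(X;C)+\E\log(1/e_C(X))$, and $I\le I(X;C)\le\IF$. Given $(x,y)$, the mean of $\log(1/e_C(x))$ is $f\log(1/f)/(NW(y|x))$, where $f$ is the fractional part of $NW(y|x)$. This equals $\log(1/(NW(y|x)))$ if $NW(y|x)<1$, and lies in $[0,e^{-1}\log e]$ otherwise. Now apply Theorem~\ref{thm:uniform}(c) and~\eqref{eq:IF}, noting that $1+e^{-1}\log e+\log(e\zeta(2))<4$.
\end{proof}

\begin{remark}
In RDP coding the reconstruction $\hat X$ may be continuous and the decoder may randomize. Let $\tilde R$ be the infimum of $H_\alpha(p)$ over Markov chains $X-Y-\hat X$ with countable $Y$ that meet given distortion and perception constraints. The infimum of $H_\alpha(K|Z)$ over RDP codes with a uniform seed on $[N]$ lies between $\tilde R-2$ and $\tilde R+3+\log^+(1/\alpha)$. For the upper bound, simulate $Y$ and let the decoder draw $\hat X$. For the lower bound, apply Theorem~\ref{thm:uniform}(a) to $Y=(K,Z)$.
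\end{remark}

\subsection{Case study: memoryless pairs}
\begin{theorem}[Rate trade-off]
\label{thm:rate}
Let $X$ and $Y$ have finite alphabets, let $R_0\ge0$, and put $N=\lceil2^{nR_0}\rceil$. The infimum of $H_\alpha(K)/n$ over $N$-seed codes for $n$ independent copies of $(X,Y)$ converges to a limit $R_\alpha(R_0)$. The infimum of $H_\alpha(K|Z)/n$ has the same limit.
\begin{itemize}
\item Case $0<\alpha\le1$:
\[
R_\alpha(R_0)=\max\{I_{1/\alpha}(X;Y),\ H_\alpha(Y)-R_0\}.
\]
\item Case $1<\alpha\le\infty$: with $h(Q)=\E_Q\log(1/W(Y|X))$,
\[
R_\alpha(R_0)=\min_{Q\ll P_{XY}}\Big\{\big(H(Q_Y)-\min\{h(Q),R_0\}\big)^++\frac{D(Q\|P_{XY})}{1-1/\alpha}\Big\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

At $\alpha=1$ this is the known trade-off for a deterministic decoder~\cite{winter,bennett}. For all $\alpha\le1$, the seed rate needed for optimal communication is exactly $H_\alpha(Y)-I_{1/\alpha}(X;Y)$. For a binary symmetric channel with uniform input and crossover probability $\epsilon$, this is $H_{1/\alpha}((\epsilon,1-\epsilon))$. At $\epsilon=0.1$ it is about $0.469$ bits for $\alpha=1$ and $0.286$ bits for $\alpha=1/2$.

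\section{Conclusion}
For finite output alphabets, we determined within an additive constant the worst-case communication price of a nearly minimal seed. At each fixed order in $(0,\infty)$ this price is bounded, except at order one. For uniform seeds, randomizing encoders and deterministic decoders, we characterized the R\'enyi cost of the index within a constant at every seed size. Two problems are not settled here. The first is the analogue of Theorem~\ref{thm:main} when the index is also measured at an order other than one. The second is the analogue of Theorem~\ref{thm:rate} for decoders with private randomness.

\appendices
\section{Proof of Lemma~\ref{lem:assign}}
\label{app:assign}
We use two published results on arrays of independent exponential variables of mean one.
\begin{itemize}
\item The minimum cost of a perfect matching in an $n\times n$ array has mean $\sum_{k=1}^nk^{-2}$~\cite{lw,nps}.
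\item In an $(n-1)\times n$ array, let $D_c$ be the minimum cost of a perfect matching after column $c$ is deleted. Sort these numbers as $D_{(1)}<\dots<D_{(n)}$. The increments $D_{(k+1)}-D_{(k)}$, $1\le k<n$, are independent and exponential with rates $k(n-k)$~\cite{nps}.
\end{itemize}

The first two claims in (a) follow from invariance under permutations of the columns. For the third, add $n-m$ independent rows and restrict the optimal square matching to the original rows. By row symmetry this injection has expected cost at most $m\zeta(2)/n$. The cost of $\pi$ is no larger, and row symmetry gives $\E T\le\zeta(2)/n$.

Now let $m=n$, and compute the $D_c$ from the rows other than $z$. Then $\pi(z)$ minimizes $D_c+T_{zc}$. Given these rows and $T_{zc}=t$, the event $\pi(z)=c$ only imposes a separate lower bound on each other entry of row $z$. These entries remain independent, and each lies below $t$ with probability at most $1-e^{-t}\le t$. This proves (c).

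For (b), start a clock for column $c$ at time $D_c$, and let it ring at time $D_c+T_{zc}$. Then $T$ is the age of the first clock to ring. Write $k'=n+1-k$. While $k$ clocks run and none has rung, a new clock starts at rate $k(n-k)$, and each running clock rings at rate one. So the next event occurs at rate $kk'$, and it is a ring with probability $1/k'$.

It follows that the number $l$ of clocks running at the first ring is uniform on $[n]$. Given $l$, the ringing clock is the $j$th to have started, with $j$ uniform on $[l]$. Holding times are independent of the types of the events. Given $(j,l)$, the variable $T$ is therefore a sum of independent exponentials with rates $kk'$, $j\le k\le l$.

Since $n=k+k'-1$ and $\theta\ge\theta^2$, we have $1-\theta n/(kk')\ge(1-\theta/k)(1-\theta/k')$. Hence
\[
\E[e^{\theta nT}\mid j,l]\le\prod_{k=j}^l(1-\theta/k)^{-1}\prod_{k=n+1-l}^{n}(1-\theta/k)^{-1}.
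\]
Induction on $l$ shows that $l^{-1}\sum_{j=1}^l\prod_{k=j}^l(1-\theta/k)^{-1}=(1-\theta)^{-1}$. Averaging first over $j$ and then over $l$ proves (b). \qed

\section{Proof of Proposition~\ref{prop:dyadic}}
\label{app:dyadic}
We may assume $H(J)<\infty$. Write $r_j=\Pp(J=j)$.

\paragraph*{Step 1: Construction}
A \emph{cell of level $j$} is a set $\{y\}\times[(i-1)2^{-j},i2^{-j})$ with $i\in[2^j]$. For each atom $z$ and each cell $c$ of the same level, draw an exponential cost $T_{zc}$ of mean one. All costs are independent of each other and of $(X,Z)$. Call this table $\mathbf T$.

Fix $x$ and treat the levels $j=0,1,\dots$ in turn. The \emph{pool} at level $j$ consists of the cells of level $j$ that lie in $A_x$ and in no previously matched cell. Its measure is
\[
m_j(x)=a_j(x)-\Pp(J<j)\ge r_j,
\]
by admissibility. We can thus match the $2^jr_j$ atoms of level $j$ into the $2^jm_j(x)$ cells of the pool, and we do so at minimum cost. Let $C$ be the cell matched to $Z$ on input $X$, and let $g(X,Z)$ be its first coordinate.

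The matched cells are disjoint subsets of $A_x$ of total measure one, so they fill $A_x$ up to a null set. Let $\Omega=(Y,U)$ be a uniform point of $C$. Each cell has the mass of its atom, so $\Omega$ is uniform on $A_X$ given $(X,\mathbf T)$. Thus $g$ is a functional representation for almost every table. Also, $(X,\Omega)$ is independent of $\mathbf T$, and $J$ is the level of the matched cell that contains $\Omega$. It remains to bound $H(Y|Z,\mathbf T)$, since some table does at least as well as the average.

\paragraph*{Step 2: The entry level}
For $\omega\in A_x$, let $L(x,\omega)$ be the first level at which the cell containing $\omega$ lies in $A_x$. Put $L=L(X,\Omega)$, so that $L\le J$. The pair $(\Omega,L)$ has density
\[
w_i(\omega)=\Pp\big(\omega\in A_X,\ L(X,\omega)=i\big).
\]
The function $w_i$ is constant on each cell $c$ of level at least $i$, and we denote its value there by $w_i(c)$. Since $\sum_iw_i=w$, we have $\E\log(1/w_L(C))=\IF+H(L|\Omega)$.

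Let $k=\lceil\log(1/W(Y|X))\rceil$ and $L'=\lceil\log(1/U)\rceil$. Both $L$ and $L'$ are at least $k$. For an integer $n\ge0$, each of the events $L>k+n$ and $L'>k+n$ confines $U$ to an interval of length at most $2^{-k-n}$, given $(X,Y)$. As $W(Y|X)\ge2^{-k}$, each has probability at most $2^{-n}$. Hence $\E|L-L'|\le4$. Since $L'$ is a function of $\Omega$, the bound~\eqref{eq:geo} gives
\begin{equation}
\E\log(1/w_L(C))\le\IF+\log(10e). \label{eq:entry}
\end{equation}

\paragraph*{Step 3: The waiting time}
For $i\le j$, let $G_{ij}=r_i+\dots+r_j$. Put $G=G_{LJ}$ and $\tau=2^JT_{ZC}$. We claim that
\begin{equation}
\E\log(1+\tau G)\le\log(3e). \label{eq:wait}
\end{equation}
Condition on $(X,\Omega)=(x,\omega)$. Let $i=L(x,\omega)$, and let $\sigma_j$ be the conditional probability that $J\ge j$. The event $J\ge j$ and the pool at level $j$ depend only on costs at levels below $j$. If $J\ge j\ge i$, the cell of $\omega$ belongs to this pool. By Lemma~\ref{lem:assign}(a) it is then matched with probability $\rho_j=r_j/m_j(x)$. So, for $j\ge i$ with $\sigma_j>0$,
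\[
\sigma_{j+1}=\sigma_j(1-\rho_j),\qquad m_{j+1}(x)\ge m_j(x)-r_j=m_j(x)(1-\rho_j).
\]
The inequality holds because $a_{j+1}(x)\ge a_j(x)$. Thus $m_j(x)/\sigma_j$ is nondecreasing in $j\ge i$ as long as $\sigma_j>0$, and
\[
G_{ij}=\sum_{l=i}^j\rho_l\sigma_l\,\frac{m_l(x)}{\sigma_l}\le\frac{m_j(x)}{\sigma_j}\sum_{l=i}^j\rho_l\sigma_l\le\frac{m_j(x)}{\sigma_j}.
\]
Consequently $1+\tau G\le(1+\tau m_J(X))/\sigma_J$.

By the definition of $\sigma_j$, we have $\Pp(\sigma_J\le u)\le u$ for all $u\ge0$, so $\E\log(1/\sigma_J)\le\log e$. Applying Lemma~\ref{lem:assign}(a) given $X$, $Z$ and the costs at lower levels yields $\E[\tau m_J(X)]\le2$. Jensen's inequality now proves~\eqref{eq:wait}.

\paragraph*{Step 4: Coding}
Let $\varepsilon=1/(1+H(J))$. For an atom $z$ and a cell $c$ of level $j$, and for $i\le j$, define
\[
\kappa(z,\mathbf T;c,i)=\frac{\varepsilon\,G_{ij}^{\varepsilon}\,w_i(c)}{(1+2^jT_{zc}G_{ij})^2}.
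\]
The exponential density is at most one, so $\E(1+2^jT_{zc}G_{ij})^{-2}\le2^{-j}/G_{ij}$. Summing over the cells of level $j$ gives $\sum_c2^{-j}w_i(c)=\Pp(L=i)$. Therefore
\[
\E\sum_{c,i}\kappa(Z,\mathbf T;c,i)\le\sum_i\Pp(L=i)\sum_{j\ge i,\ r_j>0}r_j\,\varepsilon G_{ij}^{\varepsilon-1}\le\int_0^1\varepsilon u^{\varepsilon-1}du=1 .
\]
Here the inner sum is a lower Riemann sum of a nonincreasing function.

Since $G\ge r_J$, we have $\varepsilon\E\log(1/G)\le\varepsilon H(J)\le1$. By~\eqref{eq:weights}, \eqref{eq:entry} and~\eqref{eq:wait},
\[
H(Y|Z,\mathbf T)\le H(C,L|Z,\mathbf T)\le\IF+\log(1+H(J))+\log(10e)+1+2\log(3e).
\]
The last three terms sum to less than $12$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Write $\eta=|1-\beta|$ and $\lambda(Z)=\log(1/P_Z(Z))$. If the derivative of $f$ is a positive multiple of $2^{(1-\beta)u}$, the definition of R\'enyi entropy gives
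\begin{equation}
\E f(\lambda(Z))=f(H_\beta(Z)). \label{eq:mean}
\end{equation}

\subsection*{Achievability}
\paragraph*{Step 1: The smallest dyadic seed}
Let $a_j$ be the essential infimum of $a_j(X)$. This sequence is nondecreasing, $2^ja_j$ is an integer, and $a_j\ge1-|\mathcal Y|2^{-j}$. So there is a dyadic seed $Z^*$ whose level $J$ satisfies $\Pp(J\le j)=a_j$. It is admissible, and both $\E J$ and $h=H_\beta(Z^*)$ are finite.

Take the seed $Z$ of any functional representation. Split each atom into powers of two, always removing the largest power that fits. Each piece takes at least half of what remains, so the conditional law of the piece majorizes $(2^{-k})_{k\ge1}$. The refined seed therefore has entropy of order $\beta$ at most $H_\beta(Z)+\gamma_\beta$. It still represents the channel, so it is admissible, and its level is stochastically at least $J$. By~\eqref{eq:mean}, $h\le H^*_\beta+\gamma_\beta$.

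Put $\Lambda'=\min\{h,1/\eta\}$. Then $\Lambda'\le\Lambda+3$, because $\gamma_\beta<3$ if $\beta\ge1/2$, and $1/\eta\le2$ otherwise.

\paragraph*{Step 2: Merging levels}
Let $\varphi(u)=\int_h^u2^{(1-\beta)(v-h)}dv$ and $\delta=\varphi(h+s)$. By~\eqref{eq:mean}, $\E\varphi(J)=0$, and so
\[
\E|\varphi(J)|\le2\min\{|\varphi(0)|,\varphi(\infty)\}\le2\Lambda'/\ln2 .
\]
For $\beta\le1$, the last step uses $|\varphi(0)|\le\min\{h,1/(\eta\ln2)\}$. For $\beta>1$, it uses $\varphi(\infty)=1/(\eta\ln2)$, together with $|\varphi(0)|=(2^{\eta h}-1)/(\eta\ln2)\le h/\ln2$ when $\eta h\le1$.

Also $\delta\ge\min\{s,1/\eta\}/(2\ln2)$. This follows from $\delta\ge s$ if $\beta\le1$, and from $1-2^{-u}\ge\min\{u,1\}/2$ if $\beta>1$. Hence $B=\lfloor\varphi(J)/\delta\rfloor$ satisfies
\[
\E|B|\le4\max\{\Lambda'/s,1\}+1\le4\Lambda/s+13 .
\]
By~\eqref{eq:geo}, $H(B)\le\log(2+\Lambda/s)+\log(14e)$, where $\log(14e)<5.3$.

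Group the integers $j\ge0$ into bins according to $\lfloor\varphi(j)/\delta\rfloor$. If $J$ lies in a finite bin, let $J'$ be the largest element of that bin. There is one infinite bin if $\beta>1$, and none otherwise. On it, put $J'=\max\{J,j_0\}$ for a large element $j_0$ of the bin. In that case $J'$ is determined by $B$ and $(J-j_0)^+$. The mean of $(J-j_0)^+$ tends to zero as $j_0\to\infty$, and hence so does its entropy. In all cases we can thus ensure
\[
1+H(J')\le\log(2+\Lambda/s)+7\le8\log(2+\Lambda/s).
\]

Split each atom of $Z^*$ into $2^{J'-J}$ equal parts. The resulting seed $Z'$ is dyadic and admissible, with level $J'$. Since $\varphi(J')\le\varphi(J)+\delta$, identity~\eqref{eq:mean} gives $\varphi(H_\beta(Z'))\le\delta$. That is, $H_\beta(Z')\le h+s$, and~\eqref{eq:budget} holds. Proposition~\ref{prop:dyadic} gives $H(Y|Z')\le\IF+\Gamma+3+12$.

\subsection*{Converse}
If $\Gamma\le8$, a constant $Y$ suffices. Assume therefore that $\log(2+\Lambda/s)>256$. Then $\eta\le1/\Lambda<1/2$, and so $\gamma_\beta+s\le4s$.

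\paragraph*{Step 1: The pair}
Let $M=2^\ell$ be the largest power of two with $4M\le\Lambda$. Let $S$ be uniform on the powers of two in $[4s,M]$. Their number $d$ satisfies
\[
d\ge\log\frac{M}{4s}\ge\log(\Lambda/s)-5\ge\tfrac12\log(2+\Lambda/s).
\]
Hence $H(S)\ge\Gamma-1$. Given $S$, let $O$ be uniform modulo $S$. Let $V$ be uniform modulo $M$ and independent of $(S,O)$. The source is $X=(S,O,V)$.

Define a reference seed $Z_0$, independent of $X$, as follows. Draw $Q$ uniformly from $\{M,\dots,2M-1\}$, and then draw $Q$ fair bits. Let $L$ be the largest integer with $L\le Q$ and $L\equiv O\pmod S$. The output is
\[
Y=\big(L,\ (Q+V)\bmod M,\ \text{the first $L$ of the bits}\big).
\]
We have $\lambda(Z_0)=\ell+Q\le3M$. Thus $h_0=H_\beta(Z_0)$ satisfies $H^*_\beta\le h_0\le3M\le H$.

Given $X$, the second coordinate of $Y$ determines $Q$, so $W(Y|X)=2^{-\ell-L}$. In particular, $W(y|\cdot)$ takes only one positive value for each $y$. This gives $w(\Omega)=P_Y(Y)/W(Y|X)$, and hence $\IF=I(X;Y)$.

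Given $(S,L)$, the last two coordinates of $Y$ are independent and uniform, so $I(S;Y)=I(S;L)$. Given $S$, the difference $Q-L$ is uniform on $\{0,\dots,S-1\}$ and independent of $Q$, so $H(L|S)\ge\log M$. As $L\in[2M]$, we obtain $I(S;Y)\le1$. Therefore
\begin{equation}
H(S|Y)\ge\Gamma-2. \label{eq:hidden}
\end{equation}

\paragraph*{Step 2: A small seed reveals $S$}
Take any functional representation $Y=g(X,Z)$ that satisfies~\eqref{eq:budget}. Since $P_Z(Z)\le W(Y|X)$, the gap
\[
G=\lambda(Z)-\ell-L
\]
is nonnegative. It is a function of $(Y,Z)$. We show that it is typically of order $S$.

Let $f(u)=\int_0^u2^{(1-\beta)v}dv$. Since $4M\eta\le1$, there is $\mu>0$ such that $\mu\le f'\le2\mu$ on $[0,4M]$. For every value of $S$ we have $H_\beta(Z)\le h_0+4s\le h_0+S\le4M$. By~\eqref{eq:mean} and the independence of $Z$ and $S$,
\[
\E[f(\lambda(Z))\mid S]\le f(h_0)+2\mu S .
\]
The law of $(S,L)$ does not depend on the representation. Computing it with $Z_0$, for which $L>Q-S$, gives
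\[
\E[f(\ell+L)\mid S]\ge f(h_0)-2\mu S .
\]
Since $\ell+L\le3M$, we also have $f(\lambda(Z))-f(\ell+L)\ge\mu\min\{G,M\}$. Hence $G'=\min\{\lfloor G\rfloor,M\}$ satisfies $\E[G'\mid S]\le4S$.

On the other hand, $\lfloor G\rfloor\equiv\lfloor\lambda(Z)\rfloor-\ell-O\pmod S$, and $O$ is uniform given $(S,Z)$. Thus $\Pp(G'<k\mid S)\le k/S$ for all integers $0\le k\le S$.

Let $B=\lceil\log(1+G')\rceil-\log S$, which is an integer. The two estimates give
\[
\Pp(B>n)\le\min\{1,2^{2-n}\}\quad(n\ge0),\qquad\Pp(B\le-n)\le2^{-n}\quad(n\ge1).
\]
So $\E|B|\le5$. As $S$ is determined by $(B,Y,Z)$, the bound~\eqref{eq:geo} yields $H(S|Y,Z)\le\log(12e)<6$.

\paragraph*{Step 3: Conclusion}
Since $Y$ is a function of $(X,Z)$ and $Z$ is independent of $X$,
\[
H(Y|Z)=I(X;Y,Z)=I(X;Y)+I(X;Z|Y)\ge\IF+H(S|Y)-H(S|Y,Z).
\]
By~\eqref{eq:hidden} and Step~2, the right side is at least $\IF+\Gamma-8$. \qed

\section{Proof of Theorem~\ref{thm:uniform}}
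\label{app:uniform}
\subsection*{Achievability}
\paragraph*{Step 1: Construction}
Draw a table $\mathbf T$ of independent exponential costs $T_{zc}$ of mean one, for all $z\in[N]$ and all layers $c$. On input $x$, the encoder privately draws a set $\mathcal S$ of $N$ layers with $\Pp(c\in\mathcal S\mid X=x)=e_c(x)$. Systematic sampling~\cite{madow} does this. Lay half-open intervals of lengths $e_c(x)\le1$ end to end on $[0,N)$, and select those containing $\xi,\xi+1,\dots,\xi+N-1$, where $\xi$ is uniform on $[0,1)$.

Match $[N]$ to $\mathcal S$ at minimum cost, and let $C$ be the layer matched to $Z$. Given $(X,\mathcal S,\mathbf T)$, the layer $C$ is uniform on $\mathcal S$. Thus $\Pp(C=c\mid X=x,\mathbf T)=e_c(x)/N$, and the first coordinate of $C$ has law $W(\cdot|x)$.

Let $B$ be the block of $C$. Let $R$ be the number of layers $c$ in this block with $T_{Zc}<T_{ZC}$. The encoder sends $K=(B,R)$. For almost every table, $(K,Z)$ determines $C$, so this is an $N$-seed code.

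If every $NW(y|x)$ is an integer, then $e_c(x)\in\{0,1\}$, and $\mathcal S$ is determined by $x$. In that case $w(y,\cdot)$ is constant on each interval $[(i-1)/N,i/N)$, so $F=\IF$.

\paragraph*{Step 2: R\'enyi entropy bounds}
Let $q$ be the law of $K$ averaged over the table. It has the form $q(b,r)=p_b\mu_b(r)$. Condition on $(X,\mathcal S,Z,C)$, and note that the costs of layers outside $\mathcal S$ are independent of the matching. For $0\le\theta<1$, the three parts of Lemma~\ref{lem:assign} give
\[
\sum_r\mu_b(r)(1+\theta)^r\le\E(1+\theta T_{ZC})^{N-1}\le\E e^{\theta NT_{ZC}}\le(1-\theta)^{-2}.
\]
For $\alpha<1$, take $\theta=(1-\alpha)/3$ and $t=\alpha/(1-\alpha)$. H\"older's inequality gives
\[
H_\alpha(\mu_b)\le t\log\sum_r\mu_b(r)(1+\theta)^r+\log\sum_{r\ge0}(1+\theta)^{-tr}.
\]
The first term is at most $\frac{2t\theta}{1-\theta}\log e\le\frac23\log e$. For the second, $t\ln(1+\theta)\ge t\theta/(1+\theta)=\alpha/(4-\alpha)$, and $(1-e^{-u})^{-1}\le1+1/u$ for $u>0$. So the second term is at most $\log(4/\alpha)$, and $H_\alpha(\mu_b)\le3+\log(1/\alpha)$. Monotonicity in the order gives $H_\alpha(\mu_b)\le3$ for $\alpha\ge1$. These bounds hold for every $b$, so
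\[
H_\alpha(q)\le H_\alpha(p)+3+\log^+(1/\alpha).
\]

It remains to fix the table. The map $q\mapsto\sum q^\alpha$ is concave for $\alpha<1$ and convex for $\alpha>1$. Shannon entropy is concave, and $\max q$ is convex. In each case Jensen's inequality provides a table for which $H_\alpha(K)\le H_\alpha(q)$. This proves (b).

For (c), put $\theta=1/\zeta(2)$ and $\kappa(z,\mathbf T;c)=\theta w_ce^{-\theta NT_{zc}}$. Then $\E\sum_c\kappa=\theta N/(1+\theta N)\le1$. By~\eqref{eq:weights} and Lemma~\ref{lem:assign}(a),
\[
H(K|Z,\mathbf T)=H(C|Z,\mathbf T)\le F+\log\zeta(2)+\log e .
\]
Some table attains this bound.

\subsection*{Converse}
\paragraph*{Step 1: Majorization}
Fix an $N$-seed code and put $v_{zk}=\Pp(K=k|Z=z)$. These numbers sum to $N$. Let $\mathcal A$ be a set of $m$ pairs $(z,k)$. Let $n_y$ be the number of $z$ for which some $(z,k)\in\mathcal A$ has $\psi(k,z)=y$. Then $n_y\le N$ and $\sum_yn_y\le m$. Since $Z$ is independent of $X$,
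\[
\sum_{(z,k)\in\mathcal A}v_{zk}=N\,\Pp\big((Z,K)\in\mathcal A\big)\le\sum_y\E\min\{NW(y|X),n_y\}=\sum_y\sum_{i\le n_y}w_{(y,i)}.
\]
Thus $(v_{zk})\prec(w_c)$. Taking $\mathcal A$ to be the product of $[N]$ with a set of indices gives $P_K\prec p$. Concavity of $-u\log u$ gives $H(K|Z)=-N^{-1}\sum v_{zk}\log v_{zk}\ge F$, which completes (c).

\paragraph*{Step 2: Conditional entropy}
Sort the $v_{zk}$ in nonincreasing order, pad with zeros, and cut the list into blocks of $N$. Let $a_b$ be the average of block $b$. Then $a$ is a probability vector and $a\prec p$. It suffices to prove $H_\alpha(K|Z)\ge H_\alpha(a)-2$. With $a_0=1$, every entry of block $b\ge1$ lies between $a_{b+1}$ and $a_{b-1}$. The sums below run over $b\ge1$ with $a_b>0$.

\emph{Case $\alpha<1$.} Put $G=N^{-1}\sum v_{zk}^\alpha\ge1$ and $A=\sum a_b^\alpha\ge1$. Jensen's inequality gives $H_\alpha(K|Z)\ge(1-\alpha)^{-1}\log G$. The lower bounds on the entries give
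\begin{equation}
A\le1+G\le2G. \label{eq:blocks}
\end{equation}
So the loss relative to $H_\alpha(a)$ is at most $1/(1-\alpha)$, and we may assume $A<\infty$. The upper bounds on the entries give $G\ge\sum a_ba_{b-1}^{\alpha-1}$. By H\"older's inequality,
\[
A\le G^\alpha(1+A)^{1-\alpha}\le G^\alpha(2A)^{1-\alpha}.
\]
So the loss is also at most $1/\alpha$. One of these two bounds is at most $2$.

\emph{Case $\alpha=1$.} Here $H(K|Z)\ge\sum a_b\log(1/a_{b-1})\ge H(a)-1$, because $\sum a_{b-1}\le2$.

\emph{Case $1<\alpha<\infty$.} Let $\tilde a=(a_1,a_1,a_2,a_3,\dots)$, so that $\|\tilde a\|_\alpha\le2^{1/\alpha}\|a\|_\alpha$. In each row of $(v_{zk})$, separate the entries of the first block from the rest. Bound the norm of the former by their sum, and apply Jensen's inequality to the latter. This gives
\[
\E\|v_{Z\cdot}\|_\alpha\le a_1+\Big(\sum_{b\ge2}a_ba_{b-1}^{\alpha-1}\Big)^{1/\alpha}\le2^{1-1/\alpha}\Big(\sum_ba_b\tilde a_b^{\alpha-1}\Big)^{1/\alpha}\le2^{(1-1/\alpha)(1+1/\alpha)}\|a\|_\alpha ,
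\]
where the last step is H\"older's inequality. The loss is at most $1+1/\alpha$.

\emph{Case $\alpha=\infty$.} Here $\E\max_kv_{Zk}\le a_1$, and there is no loss. \qed

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}
For $\alpha=1$, Corollary~\ref{cor:shannon} and the law of large numbers give the limit $I(X;Y)+(H(Y|X)-R_0)^+$ for the conditional entropy. By Theorem~\ref{thm:uniform}, both infima differ from $H_\alpha(p)$ by a bounded amount at every order. It remains to evaluate $H_\alpha(p)/n$ for $\alpha\ne1$.

\subsection*{Case 1: $0<\alpha<1$}
First consider a single pair, and put
\[
G=\frac1N\sum_cw_c^\alpha,\qquad G_0=\sum_y\int_0^1w(y,u)^\alpha du,\qquad G_1=N^{\alpha-1}\sum_yP_Y(y)^\alpha .
\]
Concavity within each block and the argument for~\eqref{eq:blocks} give $G\le\sum_bp_b^\alpha\le2G$. We also have
\[
\max\{G_0,G_1\}\le G\le G_0+G_1 .
\]
The bound $G\ge G_0$ is Jensen's inequality applied to~\eqref{eq:layers}. The bound $G\ge G_1$ follows from subadditivity of $u^\alpha$ and $\sum_iw_{(y,i)}=NP_Y(y)$. For the upper bound, use $w_{(y,1)}\le NP_Y(y)$, and $w_{(y,i+1)}\le w(y,u)$ for $u\le i/N$.

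Let $\xi=W(y|X)$ take at most $m$ values. Then
\[
(\E\xi^{1/\alpha})^\alpha\le\int_0^1\Pp(\xi>u)^\alpha du\le m\,(\E\xi^{1/\alpha})^\alpha .
\]
The first inequality is Minkowski's, applied to $\xi=\int_0^1\mathbf 1\{\xi>u\}du$. For the second, split the integral at the values of $\xi$. The piece ending at a value $u$ is at most $u\,\Pp(\xi\ge u)^\alpha$, and Markov's inequality applies.

For the $n$-fold pair we may take $m=(n+1)^{|\mathcal X||\mathcal Y|}$, which bounds the number of joint types. Summing over outputs and using additivity gives
\[
H_\alpha(p)=n\max\{I_{1/\alpha}(X;Y),\ H_\alpha(Y)-R_0\}+O(\log n).
\]

\subsection*{Case 2: $1<\alpha\le\infty$}
Put $\rho=1-1/\alpha$, $P(M)=p_1+\dots+p_M$ and $\mu=\max_{M\ge1}M^{-\rho}P(M)$. H\"older's inequality gives $\mu\le\|p\|_\alpha$. Conversely, $p_b\le P(b)/b\le\mu b^{-1/\alpha}$, and $p$ has at most $|\mathcal Y|^n$ entries. Hence $\|p\|_\alpha\le\mu(1+n\ln|\mathcal Y|)$, and
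\[
H_\alpha(p)=-\rho^{-1}\log\mu+O(\log n).
\]
Since $w_{(y^n,i)}$ is nonincreasing in $i$,
\[
P(M)=\max_\nu\ \E\min\Big\{1,\frac{\nu(Y^n)}{W^n(Y^n|X^n)}\Big\}.
\]
The maximum is over $\nu:\mathcal Y^n\to\{0,1/N,\dots,1\}$ with $\sum\nu\le M$.

Let $\lambda_Q=H(Q_Y)-\min\{h(Q),R_0\}$. A joint type $Q\ll P_{XY}$ has probability $2^{-nD(Q\|P_{XY})+O(\log n)}$. Given this type, $W^n=2^{-nh(Q)}$, and $Y^n$ is uniform on a type class of size $2^{nH(Q_Y)+O(\log n)}$.

Every nonzero value of $\nu$ is at least $1/N$, so $\min\{1,\nu/W^n\}\le\nu/\max\{W^n,1/N\}$. The contribution of type $Q$ to $M^{-\rho}P(M)$ is therefore at most
\[
2^{-nD(Q\|P_{XY})+O(\log n)}M^{-\rho}\min\{1,M2^{-n\lambda_Q}\}\le2^{-n(D(Q\|P_{XY})+\rho\lambda_Q^+)+O(\log n)}.
\]
There are polynomially many types, so this bounds $\mu$ from above.

For the reverse bound, fix a type $Q$. Set $\nu=\lceil N2^{-nh(Q)}\rceil/N$ on the type class of $Q_Y$, and $\nu=0$ elsewhere. Then $\sum\nu\le2\cdot2^{n\lambda_Q}$, so $\nu$ is allowed for an integer $M\le3\cdot2^{n\lambda_Q^+}$. For this $M$, the quantity $P(M)$ is at least the probability of type $Q$.

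Thus $-n^{-1}\log\mu$ equals the minimum of $D(Q\|P_{XY})+\rho\lambda_Q^+$ over types, up to $O(n^{-1}\log n)$. This function is continuous on the compact set $\{Q\ll P_{XY}\}$, in which the types become dense. Dividing by $\rho$ completes the proof. \qed

\end{document}
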